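# Momentum Stiefel Optimizer Finds Local Minimizers Globally, at an Accelerated Rate and Without Injected Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

Kong, Wang and Tao (2023) derived a damped mechanical system for optimization on the Stiefel manifold. They showed that it converges to an isolated local minimizer when started nearby. We give a global and quantitative theory of the same system for sufficiently smooth objectives. Fix $\delta>0$ and use a small constant friction. From all initial conditions outside an exponentially small set, the system reaches a point with gradient at most $\varepsilon$ and Hessian at least $-\varepsilon$ within time $\varepsilon^{-1/2-\delta}$. On strict-saddle landscapes with parameter $\mu$, the whole trajectory converges to a local minimizer, with error at most $C\exp(-\mu^{1/2+\delta}t)$ for all $t\ge0$. No restart or injected noise is used, and the exponent $1/2$ is optimal. An explicit structure-preserving discretization has the same guarantees. The constants depend on the dimension, but on the objective only through bounds on its derivatives.

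## 1 Introduction

Orthogonality constraints arise in eigenvalue computation, dimension reduction and the training of neural networks. They lead to the problem
$$\min_{X\in\mathsf{St}}f(X),\qquad \mathsf{St}=\mathsf{St}(n,m)=\{X\in\mathbb R^{n\times m}:X^\top X=I\}.\tag{1}$$
The manifold is compact, so geodesic convexity is available only locally, and a global theory must deal with saddle points.

Kong, Wang and Tao (2023) obtained momentum dynamics for (1) from a variational principle. Their Theorem 1 states that an isolated local minimizer attracts all nearby initial conditions. It gives no rate and does not describe other initial conditions.

Our strategy is to use small friction in two ways. First, we show that every trajectory soon has a long interval on which it is almost a slowly moving polynomial curve. Second, we observe that the flow loses little phase-space volume before this happens. The states that can follow a slow curve through negative curvature occupy a much smaller volume, so few initial conditions can reach them.

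The resulting guarantees have the following features.

1. They are global. The exceptional initial conditions have volume at most $\exp(-\varepsilon^{-\delta/2})$, so one tiny randomization of the initial state suffices.
2. They are of second order, with curvature tolerance $\varepsilon$ in place of the customary $\sqrt\varepsilon$.
3. On strict-saddle landscapes, including every Morse function, they give last-iterate convergence to a local minimizer at an accelerated linear rate. The minimizer need not be isolated.
4. They survive a discretization that stays exactly on the tangent bundle and costs $O(nm^2)$ per gradient evaluation.

There is a price. We need many derivatives of $f$, the constants are non-explicit and depend on $n,m$, and arithmetic is assumed exact. The discretization is a high-order version of the splitting of Kong, Wang and Tao. We do not analyze their first-order or Adam schemes.

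### 1.1 More on related work

**Local rates.** The closest sequel to the source is Kong and Tao (2024), on compact Lie groups. It obtains a rate of order $\sqrt\mu$ for trajectories confined to a geodesically $\mu$-strongly convex well. Local acceleration under the Polyak–Łojasiewicz (PL) inequality is proved by Kassing and Weissmann (2024) and Feng and Yuan (2026). These local results do not give an accelerated bound on the time needed to enter the well. Dimension-free global acceleration under PL alone is impossible (Yue, Fang and Lin, 2023).

**Saddle points.** Random initialization avoids strict saddles asymptotically (Lee et al., 2016; O'Neill and Wright, 2019). However, gradient descent may need time exponential in the dimension to pass them (Du et al., 2017). Accelerated methods with repeated perturbations reach gradient $\varepsilon$ and curvature $-\sqrt\varepsilon$ in $\tilde O(\varepsilon^{-7/4})$ steps (Jin, Netrapalli and Jordan, 2018), also on manifolds (Criscitiello and Boumal, 2023). For curvature $-\varepsilon$ this bound becomes $\tilde O(\varepsilon^{-7/2})$.

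**First-order rates.** For the Euclidean heavy-ball equation, Okamura, Marumo and Takeda (2024) and Ushiyama and Sato (2026) obtain time $O(\varepsilon^{-7/4})$ at averaged points. This matches a dimension-free lower bound for Lipschitz Hessians (Zhou, 2026). Our exponent is smaller because we fix the dimension and assume more smoothness. In that regime, methods that sample $f$ on a grid can use fewer queries still. Our claims concern the momentum dynamics.

**Borrowed ideas.** Counting exceptional levels by piecewise polynomial approximation is due to Yomdin (1983). Bounding the width of a stuck region by comparing two trajectories is due to Jin et al. (2017). Apdx. B proves a dynamical analogue of the projection formula of Bolte et al. (2007), with Lipschitz tangent fields in the spirit of Mostowski (1985). We construct the fields by the selection theorem of Fefferman and Shvartsman (2018). Small-mass limits for a fixed objective are studied by Josz and Li (2024). Apdx. C follows the De Giorgi–Campanato scheme of improving flatness by compactness.

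## 2 Convergence of the Optimizers

Fix $a<1$ and the metric $g_X(\Delta_1,\Delta_2)=\operatorname{Tr}(\Delta_1^\top(I-aXX^\top)\Delta_2)$.

**Notation.** Let $D=\dim\mathsf{St}\ge1$. The symbols $\|\cdot\|$, $\operatorname{grad}$ and $\operatorname{Hess}$ refer to $g$, and $|\cdot|$ is the Euclidean norm. The measure $\operatorname{vol}$ on $T\mathsf{St}$ is the invariant measure in $X$ times Lebesgue measure on $T_X\mathsf{St}$. Put $\mathcal K_M=\{(X,Q)\in T\mathsf{St}:|Q|\le M\}$. The class $\mathcal F_k(M)$ consists of the $C^k$ functions on $\mathbb R^{n\times m}$ whose derivatives of orders $0,\dots,k$ are bounded by $M$.

### 2.1 Global convergence in continuous time

For constant friction $\gamma>0$, consider the following system on $T\mathsf{St}$:
$$\dot X=Q,\qquad \dot Q=-\gamma Q-XQ^\top Q-\kappa(I-XX^\top)QQ^\top X-\operatorname{grad}f(X).\tag{2}$$
With $\kappa=3a/2$ this is the ODE in Theorem 1 of Kong, Wang and Tao. We allow any fixed $\kappa\in\mathbb R$.

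**Lemma 1.** The energy $E=f(X)+\frac12\|Q\|^2$ satisfies $\dot E=-\gamma\|Q\|^2$. The time-$t$ flow multiplies $\operatorname{vol}$ by $e^{-D\gamma t}$. *(Proof: Apdx. F.)*

**Theorem 1 (Second-order points of arbitrary smooth objectives).** Fix $n,m,a,\kappa$, $M\ge1$ and $\delta\in(0,\frac12]$. There are $k$ and $\varepsilon_0>0$, depending only on these, with the following property. Let $f\in\mathcal F_k(M)$, $0<\varepsilon\le\varepsilon_0$ and
$$\gamma=\varepsilon^{1/2+3\delta/5}.$$
There is a set $\mathcal Z$ with $\operatorname{vol}\mathcal Z\le\exp(-\varepsilon^{-\delta/2})$ such that every solution of (2) starting in $\mathcal K_M\setminus\mathcal Z$ satisfies
$$\|\operatorname{grad}f(X(t))\|\le\varepsilon,\qquad \operatorname{Hess}f(X(t))\succeq-\varepsilon$$
at some integer time $t\le\varepsilon^{-1/2-\delta}$.

For example, perturb a prescribed position and zero momentum once, uniformly in a ball of radius $\varepsilon^{100}$ in $T\mathsf{St}$. The failure probability is then smaller than every power of $\varepsilon$.

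To obtain convergence of the whole trajectory, let $\operatorname{dep}(X)$ be $f(X)$ minus the minimum of $f$ on the connected component of $\{f\le f(X)\}\subset\mathsf{St}$ containing $X$.

**Definition 1.** The function $f$ is *$\mu$-strict-saddle* if
$$\operatorname{Hess}f(X)\succeq-\mu\quad\Longrightarrow\quad\|\operatorname{grad}f(X)\|^2\ge2\mu\operatorname{dep}(X).$$

The condition weakens as $\mu$ decreases, and it follows from the PL inequality. Every Morse function satisfies it for some $\mu>0$. Indeed, the premise fails near nonminimizing critical points, the conclusion holds near minimizers, and elsewhere the gradient is bounded below.

**Theorem 2 (Global accelerated convergence to a local minimizer).** In Theorem 1 take $\varepsilon=\mu\le\varepsilon_0$, and suppose $f$ is $\mu$-strict-saddle. Every solution starting in $\mathcal K_M\setminus\mathcal Z$ converges to $(X_*,0)$ for some local minimizer $X_*$, and
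$$|X(t)-X_*|+|Q(t)|\le C\exp(-\mu^{1/2+\delta}t)\qquad\text{for all }t\ge0.$$
Here $C$ depends only on $n,m,a,\kappa,M,\delta$.

Theorems 1 and 2 are proved in Apdx. D and E. An exceptional set is unavoidable, since saddles are equilibria. The exponent cannot be improved either.

**Proposition 1.** In neither theorem can $1/2+\delta$ be replaced by a number below $1/2$, whatever friction $\gamma(t)\ge0$ is used. *(Proof: Apdx. F.)*

### 2.2 Structure-preserving discretization via high-order splitting

Following Kong, Wang and Tao, write $Q=XY+V$ with $Y^\top=-Y$ and $X^\top V=0$. Then (2) reads
$$\begin{aligned}\dot X&=XY+V,\qquad \dot Y=-\gamma Y-X^\top\operatorname{grad}f,\\ \dot V&=-\gamma V+(\kappa-1)VY-XV^\top V-(I-XX^\top)\operatorname{grad}f.\end{aligned}\tag{3}$$
We regroup their splitting so that all three flows are explicit. With $S=(V^\top V)^{1/2}$, they are
$$\begin{aligned}
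\phi^1_h&:(X,Y,V)\mapsto(Xe^{hY},\,Y,\,Ve^{(\kappa-1)hY}),\\
\phi^2_h&:(X,Y,V)\mapsto\big(X\cos hS+V\tfrac{\sin hS}{S},\,Y,\,V\cos hS-XS\sin hS\big),\\
\phi^3_h&:(X,Q)\mapsto\big(X,\,e^{-\gamma h}Q-\tfrac{1-e^{-\gamma h}}{\gamma}\operatorname{grad}f(X)\big).
\end{aligned}$$
The trigonometric expressions are power series in $V^\top V$. We compose the flows as in Yoshida (1990):
$$\Phi^{1}_h=\phi^1_{h/2}\phi^2_{h/2}\phi^3_h\phi^2_{h/2}\phi^1_{h/2},\qquad \Phi^{l+1}_h=\Phi^l_{\alpha_lh}\Phi^l_{(1-2\alpha_l)h}\Phi^l_{\alpha_lh},\qquad \alpha_l=\frac1{2-2^{1/(2l+1)}}.$$

**Theorem 3 (Discrete optimizer).** Fix $l$ with $2l\delta>k$, and let $f\in\mathcal F_{2l+3}(M)$ and $1/h=\lceil\varepsilon^{-\delta}\rceil$. The iterates of $\Phi^l_h$ stay on $T\mathsf{St}$. After decreasing $\varepsilon_0$, Theorems 1 and 2 hold for them at integer times, where one unit of time is $1/h$ steps. The respective costs are
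$$O(\varepsilon^{-1/2-2\delta})\qquad\text{and}\qquad O\big(\mu^{-1/2-2\delta}\log(2/\mathrm{tol})\big)$$
gradient evaluations, the latter for distance $\mathrm{tol}\le1$ to a local minimizer. *(Proof: Apdx. F.)*

### 2.3 Why small friction suffices

**Preparation: one setting for the flow and the algorithm.** Set
$$\beta=\delta/10,\qquad T=\lfloor\varepsilon^{-1/2-\delta}\rfloor,\qquad N=\lceil40/\beta\rceil,\qquad k\ge1+\max\{45,\,3nm2^{nm}\}/\beta.$$
Then $T\le1/\varepsilon$, $\gamma\ge\varepsilon^{4/5}$, and
$$\gamma T\asymp\varepsilon^{-4\beta},\qquad \sqrt\varepsilon/\gamma=\varepsilon^{-6\beta}.\tag{4}$$
Except in Apdx. A and B and the proof of Lemma 5, constants $c,C$ depend only on the fixed data of Theorem 1. We always take $\varepsilon$ sufficiently small.

Choose $M'$, depending only on the fixed data, so that $E\le\max_{\mathcal K_M}E+1$ implies $|Q|\le M'-1$. Let $\Psi$ be the time-one map of (2). Call a $C^1$ diffeomorphism $\Phi$ of $T\mathsf{St}$ *accurate* if it fixes all equilibria of (2) and
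$$\|\Phi-\Psi\|_{C^1(\mathcal K_{M'})}\le\varepsilon^k.$$
We prove Theorems 1 and 2 at integer times for every accurate $\Phi$, including $\Psi$.

A step of $\Phi$ raises $E$ by at most $C\varepsilon^k$, so orbits from $\mathcal K_M$ stay in $\mathcal K_{M'-1}$ up to time $T$. We interpolate such an orbit as follows. On each unit interval, take the exact solution from the current iterate. Add the cubic Hermite correction that matches the next position and velocity, and apply $X\mapsto X(X^\top X)^{-1/2}$. The result is a $C^1$, piecewise $C^2$ curve on $\mathsf{St}$. It is $O(\varepsilon^k)$-close in $C^2$ to the exact pieces and solves (2) with error $O(\varepsilon^k)$.

Fix a finite atlas, with bounded derivatives, such that every sufficiently small ball lies well inside a chart. In a chart the curve satisfies
$$G(x)(\ddot x+\gamma\dot x)+\Gamma(x)[\dot x,\dot x]+\nabla f(x)=d(t),\tag{5}$$
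with $d=O(\varepsilon^k)$. Here $G$ is the metric and $\Gamma(x)$ is symmetric bilinear. The energy identity gives
$$\langle\Gamma(x)[w,w],w\rangle=\tfrac12(\partial_wG)(x)[w,w].\tag{6}$$

**Step I: every orbit has a slow interval.**

**Proposition 2.** For every orbit from $\mathcal K_M$ there are an interval $J\subset[0,T]$ with integer endpoints and length $2\lceil1/\gamma\rceil$, a chart, a polynomial curve $z$ of degree at most $N$, and $v\in[0,\varepsilon^\beta\gamma]$ such that, on $J$,
$$|x-z|+|\dot x-\dot z|+|\ddot x-\ddot z|\le\varepsilon^8,\qquad v/2\le|\dot z|\le v,\qquad|\ddot z|\le C\varepsilon^\beta\gamma v.\tag{7}$$
*(Proof: Apdx. C.)*

**Step II: few orbits are slow in negative curvature.**

**Proposition 3.** Outside a set $\mathcal Z$ of initial conditions of volume at most $\exp(-\varepsilon^{-5\beta})$, the first half of $J$ contains an integer time at which $\operatorname{Hess}f\succeq-\varepsilon/8$. *(Proof: Apdx. D.)*

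The proof compares the two quantities in (4). The offending states have volume $\exp(-c\sqrt\varepsilon/\gamma)$, and pulling them back to time zero enlarges it by only $\exp(C\gamma T)$.

**Step III: capture.** On a strict-saddle landscape, Steps I and II force $v<\mu^6$. The orbit is then close enough to a minimizer for a local Lyapunov argument with uniform constants (Apdx. E).

## 3 Example: the Leading Eigenvalue Problem

Let $n>m$ and $f(X)=-\frac12\operatorname{Tr}(X^\top AX)$. Suppose $A$ is symmetric with norm at most $1$, and has a gap $\Delta>0$ between its $m$-th and $(m+1)$-th largest eigenvalues. We show that $f$ is $\mu$-strict-saddle with $\mu=\Delta/(12m)$.

In an orthonormal basis $(X,X_\perp)$, let $A_1,A_2$ be the diagonal blocks of $A$ and $R$ the off-diagonal block. Put $s=\lambda_{\min}(A_1)-\lambda_{\max}(A_2)$. Then $\|\operatorname{grad}f\|=|R|$. The curves $\phi^2_h(X,0,V)$ are geodesics. Differentiating twice along them, with $V$ of rank one, shows that $\operatorname{Hess}f\succeq-\mu$ implies $s\ge-\mu$.

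For $X'=XU+X_\perp W\in\mathsf{St}$ we have
$$f(X)-f(X')\le|R||W|-\tfrac s2|W|^2,\qquad |W|^2\le m.$$
The corresponding gap of $A_1\oplus A_2$ is at most $|s|$, so Weyl's inequality gives $\Delta\le|s|+2|R|$. Assume $s\ge-\mu$.

- If $|R|\le\Delta/4$, then $s\ge\Delta/2$, and $f(X)-\min f\le|R|^2/\Delta$.
- Otherwise $f(X)-\min f\le\sqrt m|R|+m\mu/2\le6m|R|^2/\Delta$.

This proves the claim, and shows that local minimizers are global. By Theorem 2, outside the exceptional set, (2) finds the leading eigenspace in time $O(\Delta^{-1/2-\delta}\log(2/\mathrm{tol}))$, with no warm start.

## A Tools from Semialgebraic Geometry

We use the following standard semialgebraic facts (Bochnak et al., 1998): quantifier elimination, semialgebraic choice, uniform finiteness in families, smooth cylindrical cell decomposition, finiteness of critical values, and polynomial growth of functions of one variable. We also use two deeper results.

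**Selection theorem** (Fefferman and Shvartsman, 2018, Thm. 1.1). Assign a nonempty compact convex subset of $\mathbb R^q$ to each point of a metric space. Suppose every subset of at most $2^q$ points admits a $\Lambda$-Lipschitz selection. Then the whole space admits a $C_q\Lambda$-Lipschitz selection, with $C_q$ depending only on $q$.

**Limit theorem** (see Lion and Speissegger, 2004). A Hausdorff limit of compact sets from a bounded semialgebraic family is semialgebraic.

Apply this after the map $x\mapsto x/\sqrt{1+|x|^2}$ and taking closures. It follows that every sequence from a semialgebraic family has a subsequence with a semialgebraic *Kuratowski limit*. This means that each point of the limit set is a limit of points of the sets, and that every cluster point of such points belongs to the limit set.

**Lemma 2.** For a semialgebraic family of functions $\varphi:\mathbb R\to\mathbb R$ there is $K$ with the following property. For every member and every $\Lambda>0$, outside at most $K$ closed intervals of length at most $K/\Lambda$, the function is $C^1$ and $|\varphi'|\le\Lambda|\varphi|$.

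*Proof.* By uniform finiteness, the failure set consists of boundedly many points and open intervals on which $\varphi$ is $C^1$ and $|\varphi'|>\Lambda|\varphi|>0$. Let $[s_1,s_2]$ lie in such an interval, and put $r=\Lambda(s_2-s_1)$. The larger of $\varphi(s_1)/\varphi(s_2)$ and its reciprocal is at least $e^r$. Its infimum over all members, $\Lambda$, $s_1$ and $s_2$ with a given $r$ is a semialgebraic function of $r$. Such a function grows at most polynomially, so the possible values of $r$ are bounded. ∎

For vector-valued functions we apply the lemma to each component.

## B A Small-Mass Limit for Arbitrarily Stiff Potentials

The coefficients of the polynomials in the next lemma are unrestricted.

**Lemma 3.** Let $F_j(t,y)$ be polynomials of bounded degree on $\mathbb R^{1+D}$. Let $y_j,p_j:[0,1]\to\mathbb R^D$ and $K_j:[0,1]\to\mathbb R$ be absolutely continuous, and put $s_j(t)=F_j(t,y_j(t))$. Suppose $\eta_j\to0$ and
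$$|y_j|\le1,\quad\int|y_j'|^2\le1,\quad\int|s_j|\le1,\quad|p_j|\le\eta_j|y_j'|,\quad|K_j|\le\eta_j|y_j'|^2,$$
$$|p_j'+y_j'+\nabla_yF_j|+\big|(s_j+K_j)'+|y_j'|^2-\partial_tF_j\big|\le\eta_j(1+|y_j'|^2).\tag{8}$$
Then, along a subsequence and on some interval, $y_j\to y$ strongly in $H^1$ and $s_j\to s$ in $L^1$, where $y$ and $s$ are $C^\infty$.

*Proof.* **Step 1: Lipschitz tangent fields.** Let $\Omega=[0,1]\times\{|y|\le1\}$, with points $u=(t,y)$. Let $\Sigma_j$ be the graph of $F_j$ over $\Omega$, and put $r=2^{D+1}$.

Define $B_j$ as the set of pairs $P=(u_0,F_j(u_0))\in\Sigma_j$, $\zeta=(\xi_0,\sigma)\in\mathbb R^{D+1}\times\mathbb R$ with the following property. For all $u_1,\dots,u_r\in\Omega$ there are $\xi_1,\dots,\xi_r$ such that
$$|\xi_i-\xi_l|\le|u_i-u_l|\quad(0\le i,l\le r),\qquad|dF_j(u_i)\xi_i-\sigma|\le|F_j(u_i)-F_j(u_0)|\quad(i\ge1).\tag{9}$$
For such a pair, the selection theorem gives a $C_{D+1}$-Lipschitz field $\xi$ on $\Omega$ with
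$$|\xi(u)-\xi_0|\le|u-u_0|,\qquad |dF_j\,\xi-\sigma|\le|F_j-F_j(u_0)|.$$

Pass to a subsequence with semialgebraic Kuratowski limits $\Sigma$ and $B$. Put $\mathcal V(P)=\operatorname{span}\{\zeta:(P,\zeta)\in B\}$. Let $P=(u_*,s_*)$ and $(\xi_*,\sigma)\in\mathcal V(P)$. Linear combinations of the preceding fields give uniformly Lipschitz fields $\xi^j$ such that, uniformly on $\Omega$,
$$|\xi^j(u)-\xi_*|\le C|u-u_*|+o(1),\qquad|dF_j\,\xi^j-\sigma|\le C|F_j-s_*|+o(1).\tag{10}$$

**Step 2: a stratification.** We claim that every semialgebraic $C^1$ curve $P:(0,1)\to\Sigma$ satisfies $P'(\theta)\in\mathcal V(P(\theta))$ for some $\theta$.

Choose nearest points $P_j(\theta)=(u_0(\theta),F_j(u_0(\theta)))\in\Sigma_j$ to $P(\theta)$. Then $P_j\to P$ pointwise. Fix $\Lambda$. Where $P_j'$ exists and $(P_j,P_j'/\Lambda)\notin B_j$, choose points $u_i(\theta)$ for which (9) has no solution. Elsewhere put $u_i=u_0$. All choices can be made semialgebraically in $\theta$, $\Lambda$ and the coefficients of $F_j$.

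Apply Lemma 2 to $u_i-u_l$, $F_j(u_i)-F_j(u_0)$ and $P_j-P$. Its bounds hold outside a set of measure $K/\Lambda$, for some $K$ independent of $j$ and $\Lambda$. There $\xi_i=u_i'/\Lambda$ solves (9), so
$$(P_j,P_j'/\Lambda)\in B_j,\qquad|P_j'-P'|\le\Lambda|P_j-P|.$$
With $\Lambda=2K$, some $\theta$ has these properties for infinitely many $j$. Hence $(P(\theta),P'(\theta)/\Lambda)\in B$, which proves the claim.

Consequently $\Sigma$ has a finite partition into smooth semialgebraic manifolds $\mathcal S$, called strata, with
$$T_P\mathcal S\subset\mathcal V(P)\qquad(P\in\mathcal S).$$
To see this, parametrize a cell of $\Sigma$ by a cube. By the claim, the semialgebraic set where a given coordinate vector is outside $\mathcal V$ has empty interior. Remove the closures of these sets, and repeat on the lower-dimensional remainder.

The function $t$ has finitely many critical values on the strata. Call all other times in $(0,1)$ *regular*. Over a regular time, each $T_P\mathcal S$ contains a vector $(1,w,\sigma)$.

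**Step 3: the limiting energy balance.** Along a subsequence, $y_j\to y$ uniformly and weakly in $H^1$, $|y_j'|\rightharpoonup\psi$ in $L^2$, and $|y_j'|^2dt$ converges weakly to a measure $\mathfrak m$. Write $u_j(t)=(t,y_j(t))$ and $u(t)=(t,y(t))$.

Suppose $P=(u_*,s_*)\in\Sigma$ with $u_*=u(t_*)$, and $(1,w,\sigma)\in\mathcal V(P)$. Near $u_*$, divide the fields (10) by their time components. This gives uniformly Lipschitz fields $(1,w_j)$. For $t$ near $t_*$, set
$$e_j=s_j+K_j-\langle w_j(u_j),p_j\rangle.$$
Then $e_j-s_j\to0$ in $L^1$. By (8),
$$e_j'=-|y_j'|^2+\langle w_j,y_j'\rangle+dF_j(1,w_j)+o(1)(1+|y_j'|^2).$$
Therefore (10) gives
$$\big|e_j'+|y_j'|^2-\langle w,y_j'\rangle-\sigma\big|\le C|u_j-u_*|(1+|y_j'|)+C|s_j-s_*|+o(1)(1+|y_j'|^2).\tag{11}$$

By Fatou's lemma, $\liminf|s_j(t_0)|<\infty$ at some regular time $t_0$. Thus $\Sigma$ has a point over $u(t_0)$, and (11) bounds $e_j$ in $W^{1,1}(I)$ on an interval $I$ around $t_0$. Along a subsequence, $s_j\to s$ in $L^1(I)$ and almost everywhere, with $s$ of bounded variation. In particular $P(t)=(u(t),s(t))\in\Sigma$ for almost every $t\in I$.

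For every choice of $P,w,\sigma$ as above with $t_*\in I$, the limit of (11) is the following inequality of measures near $t_*$:
$$\big|ds+\mathfrak m-(\langle w,y'\rangle+\sigma)dt\big|\le C\big(|u-u_*|(1+\psi)+|s-s_*|\big)dt.$$
The choice made at $t_0$ shows that $ds+\mathfrak m=q\,dt$ on $I$, with $q\in L^1$.

Now take $P=P(t_*)$, where $t_*$ is a Lebesgue point of $q,y',\psi$ and a continuity point of $s$. Averaging over shrinking intervals gives $q(t_*)=\langle w,y'(t_*)\rangle+\sigma$. At regular times the vectors $(1,w,\sigma)$ span the tangent space of the stratum $\mathcal S$ through $P(t)$. Hence, for almost every $t\in I$,
$$\zeta^tq(t)=\langle\zeta^y,y'(t)\rangle+\zeta^s\qquad\text{for all }(\zeta^t,\zeta^y,\zeta^s)\in T_{P(t)}\mathcal S.\tag{12}$$

**Step 4: smoothness and strong convergence.** Let $\Sigma'$ be the set of points whose stratum is not tangent to $(0,0,1)$. It is semialgebraic and contains no vertical segment. By (12), it contains $P(t)$ for almost every $t\in I$.

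Take a smooth cylindrical decomposition compatible with $\Sigma'$ and the strata. The preimages under $u$ of its base cells are locally closed and cover $I$, so one has interior. Thus $u$ stays in one base cell $\mathcal C$ on a subinterval.

Over $\mathcal C$, the set $\Sigma'$ is a finite union of disjoint smooth graphs. Shrinking around a suitable continuity point of $s$, we obtain $s=\varphi(u)$ almost everywhere for one of them. So we may take $s$ absolutely continuous, with $(1,y',s')$ tangent to this graph.

The graph lies in a stratum, so (12) gives $q=|y'|^2+s'$. Hence $\mathfrak m=|y'|^2dt$, and $y_j\to y$ strongly in $H^1$ on compact subintervals. Also by (12),
$$(1,y')\in T_u\mathcal C,\qquad\langle w,y'\rangle=-d\varphi(0,w)\quad\text{whenever }(0,w)\in T_u\mathcal C.$$
Near any point where the first condition holds, these equations determine $y'$ as a smooth function of $u\in\mathcal C$. Therefore $y$ and $s$ are smooth on a subinterval. ∎

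## C Proof of Proposition 2

### C.1 Localizing the orbit

**Lemma 4.** For every $\Lambda\ge1$ there is a union $\mathcal E_\Lambda$ of at most $C\Lambda^{\beta/3}$ closed intervals, each of length at most $C/\Lambda$, with the following property. For every $\ell\notin\mathcal E_\Lambda$ there is a tangent field $W$ on $\mathsf{St}$ such that
$$|W|+\operatorname{Lip}W\le C\Lambda,\qquad df(W)\ge\tfrac12-\Lambda|f-\ell|.$$

*Proof.* Cover $\mathsf{St}$ by $O(r^{-nm})$ disjoint cubes of side $r=c\Lambda^{-1/(k-1)}$. On each cube replace $f$ by a Taylor polynomial $\tilde f$ of degree $k-1$. The $C^1$ error is at most $Cc^{k-1}/\Lambda$. For small $c$, it therefore suffices to find a $C\Lambda$-Lipschitz selection of the sets
$$\{W\in T_X\mathsf{St}:|W|\le\Lambda|X|,\ |d\tilde f(W)-1|\le\Lambda|\tilde f(X)-\ell|\}.$$

Fix a tuple of $2^{nm}$ cubes, with polynomials $\tilde f_i$. Call $\ell$ bad if some points $X_i\in\mathsf{St}$ in these cubes admit no $\Lambda$-Lipschitz selection. Choose such points $X_i(\ell)$ semialgebraically in $\ell$ and all parameters. At other levels let them be a fixed point of $\mathsf{St}$.

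Apply Lemma 2 to $X_i$, $X_i-X_l$ and $\tilde f_i(X_i)-\ell$. Outside $C$ intervals of length $C/\Lambda$, the vectors $X_i'(\ell)$ would form a $\Lambda$-Lipschitz selection. So those intervals contain all bad levels.

There are at most $Cr^{-nm2^{nm}}\le C\Lambda^{\beta/3}$ tuples. Outside all their intervals, the selection theorem applies. ∎

Put $\tilde E=E-\varepsilon^4t$. Along the interpolated orbit on $[0,T]$,
$$-\gamma\|Q\|^2-2\varepsilon^4\le\dot{\tilde E}<-\gamma\|Q\|^2,\qquad|\tilde E-E|\le\varepsilon^3.$$
The intervals of the sets $\mathcal E_\Lambda$ with dyadic $\Lambda\in[1,\varepsilon^{-2}]$ have $o(\varepsilon^{-\beta})$ endpoints in total. Since $\tilde E$ is strictly decreasing, it avoids all these endpoints on some interval $I$ with $|I|\ge\varepsilon^\beta T$. Put
$$w^2=\varepsilon^2+\frac1{|I|}\int_I|Q|^2.$$
The energy is bounded and $\gamma|I|\to\infty$, so $w=o(1)$.

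Choose $I'\subset I$ of length $1/\gamma$ on which the mean of $|Q|^2$ is at most $2w^2$, and choose $\ell\in\tilde E(I')$. The mean of $|f-\ell|$ on $I'$ is at most $Cw^2$. If $\ell\notin\mathcal E_\Lambda$, the field of Lemma 4 satisfies
$$\tfrac d{dt}g(W,Q)=-\gamma g(W,Q)-df(W)+O\big(\Lambda(|Q|^2+\varepsilon^k)\big).$$
Integrate against the tent function of height one on $I'$, whose slope is $\pm2\gamma$. This gives
$$\tfrac14\le C_1\Lambda(\gamma w+w^2),$$
where we may assume $C_1\ge1$.

Choose a dyadic $\Lambda$ for which the right side lies in $[\frac1{16},\frac18]$. It belongs to $[1,\varepsilon^{-2}]$, and necessarily $\ell\in\mathcal E_\Lambda$. By the choice of $I$, all of $\tilde E(I)$ lies in one interval of $\mathcal E_\Lambda$. Hence
$$\gamma|I|(w^2-\varepsilon^2)\le C(\gamma w+w^2).$$
Since $\gamma|I|\to\infty$ and $\varepsilon\le1/|I|$, we get $w\le C/|I|$.

Choose $I_0\subset I$ of length $\tau_0=\varepsilon^\beta|I|$ on which the mean of $|Q|^2$ is at most $2w^2$. Then
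$$\tau_0\ge\varepsilon^{2\beta}T,\qquad\tau_0\int_{I_0}|Q|^2\le C\varepsilon^{2\beta}.\tag{13}$$

On $I_0$ the curve has length $O(\varepsilon^\beta)$, so it stays in a chart. After an affine change of coordinates it starts at $0$, and $G(0)=I$. Replace $f,G,\Gamma$ by their Taylor polynomials of degrees $k-1,k-1,k-2$. Identity (6) remains exact. Since $\dot x$ and $\ddot x$ are bounded, (5) now holds with $|d|\le\varepsilon^{44}$.

### C.2 Improving the polynomial approximation

For a polynomial curve $z$, put $a_z=G(z)(\ddot z+\gamma\dot z)+\Gamma(z)[\dot z,\dot z]$. Call $x$ *$\rho$-flat* on an interval of length $\tau$ if there are polynomials $z$ and $b$, of degrees at most $N$ and $(k+1)N$, such that on this interval
$$\sup|x-z|\le\rho,\qquad\tau\int|\dot x-\dot z|^2\le\rho^2,\qquad\int\big|f(x)+\langle a_z,x-z\rangle-b\big|\le\gamma\rho^2.\tag{14}$$

**Lemma 5.** Let $f,G,\Gamma$ be polynomials of the above degrees, satisfying (6) and $G(0)=I$. There is $\eta>0$, depending only on $D,k,N$ and coefficient bounds for $G,\Gamma$, with the following property. Suppose $x$ solves (5), is $\rho$-flat on an interval of length $\tau$, and
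$$\max\Big\{\sup|x|,\ \rho,\ \frac1{\gamma\tau},\ \frac{\tau\sup|d|}{\gamma\rho}\Big\}\le\eta.$$
Then $x$ is $\lambda^N\rho$-flat on a subinterval of length $\lambda\tau$, for some $\lambda\in[\eta,\frac12]$.

*Proof.* Otherwise take counterexamples with $\eta=1/j$. We suppress $j$ where possible. Rescale time to $[0,1]$, denote the new derivative by a prime, and set
$$\nu=\frac1{\gamma\tau},\qquad y_j=\frac{x-z}\rho,\qquad F_j(t,y)=\frac\tau{\gamma\rho^2}\big(f(z+\rho y)+\rho\langle a_z,y\rangle-b\big).$$
The polynomials $F_j$ have bounded degree. By Markov's inequality $|z|+|z'|+|z''|=O(\eta)$. Thus (5) becomes
$$G(x)(\nu y_j''+y_j')+2\nu\Gamma(x)[z',y_j']+\nu\rho\Gamma(x)[y_j',y_j']+\nabla_yF_j=O(\eta).$$

Put $p_j=\nu G(x)y_j'$ and $K_j=\frac12\langle p_j,y_j'\rangle$. This equation bounds the first term of (8), with $\eta_j=O(\eta)$. Pairing it with $y_j'$ bounds the second, because the terms cubic in $y_j'$ cancel by (6). The bounds on $y_j$ and $s_j$ in Lemma 3 are exactly (14). We obtain smooth limits $y,s$ on an interval.

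At an interior point of that interval, let $z_1$ be the Taylor polynomial of $y$ of degree $N$. Let $s_1$ be the Taylor polynomial of $s+\langle z_1',y-z_1\rangle$ of degree $2N$. Define
$$\tilde z=z+\rho z_1,\qquad\tilde b=b-\rho\langle a_z,z_1\rangle+\frac{\gamma\rho^2}\tau s_1.$$
These have the permitted degrees. From the definition of $a_z$, we have $\frac\tau{\gamma\rho}(a_{\tilde z}-a_z)\to z_1'$ uniformly. Hence, in $L^1$,
$$\frac\tau{\gamma\rho^2}\big(f(x)+\langle a_{\tilde z},x-\tilde z\rangle-\tilde b\big)\longrightarrow s+\langle z_1',y-z_1\rangle-s_1.$$

Take a subinterval of relative length $\lambda$ around the chosen point. Divide the three left sides of (14), for $\tilde z,\tilde b$, by $\rho$, $\rho^2$ and $\gamma\rho^2$. Their limits are $O(\lambda^{N+1})$, $O(\lambda^{2N+2})$ and $O(\lambda^{2N+2})$. For a small fixed $\lambda$ and large $j$, this gives $\lambda^N\rho$-flatness, a contradiction. ∎

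By (13) and the energy balance, $x$ is $\rho_0$-flat on $I_0$ with $\rho_0=C\varepsilon^\beta$. For this, take $z=0$ and let $b$ be the energy at the left endpoint.

Apply Lemma 5 repeatedly, until the length $\tau$ first falls below $\varepsilon^\beta\tau_0$. Throughout,
$$\rho=\rho_0(\tau/\tau_0)^N\ge\varepsilon^{41},\qquad\gamma\tau\ge c\varepsilon^{-\beta},$$
so its hypotheses hold. At the end, $|x-z|\le\varepsilon^{40}$.

Since $\ddot x-\ddot z$ is bounded, interpolation gives $|\dot x-\dot z|\le C\varepsilon^{20}$. By (5), $\ddot x-\ddot z$ is a $C$-Lipschitz function plus $O(\varepsilon^{44})$. Averaging over intervals of length $\varepsilon^{10}$ gives $|\ddot x-\ddot z|\le C\varepsilon^{10}$.

Undo the affine change, and let $v=\max|\dot z|$ on the final interval. Markov's inequality gives
$$v\le C\varepsilon^\beta/\tau\le\varepsilon^\beta\gamma,\qquad|\ddot z|\le Cv/\tau\le C\varepsilon^\beta\gamma v.$$
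Choose $J$ inside the final interval, within distance $O(1/\gamma)$ of a maximum point of $|\dot z|$. Then (7) holds. ∎

## D Proofs of Proposition 3 and Theorem 1

**Step 1: finitely many reference curves.** Rescale $J$ to $[0,1]$ and round the coefficients of $z$ to multiples of $\varepsilon^9$. This leaves at most $\varepsilon^{-C}$ choices of chart, $J$ and $z$. The rounded curves satisfy $|\dot z|\le2\varepsilon^\beta\gamma$ and $|\ddot z|\le C\gamma^2$.

Fix one choice. Let $\mathcal B\subset\mathcal K_M$ be the Borel set of initial conditions with both of the following properties:

- the orbit satisfies the first inequality of (7) with $2\varepsilon^8$;
- the Hessian has an eigenvalue below $-\varepsilon/8$ at every integer time in the first half of $J$.

Assume $\mathcal B\ne\emptyset$.

**Step 2: a slowly moving eigenframe.** The set $z(J)$ has diameter $O(\varepsilon^\beta)$. Taylor expansion gives symmetric matrix polynomials $\tilde G(t),\tilde H(t)$ of bounded degree, within $\varepsilon^8$ of $G(z(t))$ and $\nabla^2f(z(t))$. Choose $R(t)$, semialgebraically in $t$ and the coefficients, so that
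$$R^\top\tilde GR=I,\qquad R^\top\tilde HR=\operatorname{diag}(\lambda_1\le\dots\le\lambda_D).$$
Both $R$ and $R^{-1}$ are bounded.

Apply Lemma 2 to $R$, $\dot R$ and the $\lambda_i$, with $\Lambda$ a large multiple of $\gamma$. The first half of $J$ then contains an interval $J'$ of length $c/\gamma$ on which $R$ is $C^2$ and
$$|\dot R|\le C\gamma,\qquad|\ddot R|\le C\gamma^2,\qquad|\dot\lambda_i|\le C\gamma|\lambda_i|.$$

Let $t_0$ be the first integer in $J'$. Along orbits from $\mathcal B$, (5) gives $|\nabla f|\le C\gamma^2$. So the Riemannian and coordinate Hessians differ by $O(\gamma^2)=o(\varepsilon)$. Hence $\lambda_1(t_0)\le-\varepsilon/9$, and
$$\omega(t):=\sqrt{-\lambda_1(t)}\ge c\sqrt\varepsilon\qquad\text{on }J'.$$

**Step 3: separation of two orbits.** Take two orbits from $\mathcal B$, and use their exact pieces between integer times. Write their difference as $R\xi$. Both have velocity $O(\gamma)$ and acceleration $O(\gamma^2)$. Subtracting the two equations (5) gives
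$$\ddot\xi_i+\lambda_i\xi_i=O(\gamma|\dot\xi|+\gamma^2|\xi|).$$
Define
$$\mathcal N^2=\sum_i\big(\dot\xi_i^2+(\lambda_i+2\omega^2)\xi_i^2\big),\qquad u=\dot\xi_1+\omega\xi_1.$$
Since $\lambda_i+2\omega^2\ge\omega^2\ge\gamma^2$, we obtain
$$\tfrac d{dt}\mathcal N^2=4\omega^2\langle\xi,\dot\xi\rangle+O(\gamma\mathcal N^2)\le(2\omega+C\gamma)\mathcal N^2,\qquad\dot u=\omega u+O(\gamma\mathcal N).$$
At integer times, the $C^1$ accuracy of $\Phi$ bounds the jumps of $u$ and $\mathcal N$ by $C\varepsilon^{k-1}\mathcal N\le\gamma\mathcal N$.

Suppose that at $t_0$ the positions agree and the velocities differ by $\sigma R(t_0)e_1$, with $\sigma>0$. Then $u(t_0)=\mathcal N(t_0)=\sigma$. Put $\Theta(t)=\exp\int_{t_0}^t\omega$. For $t\ge t_0$ in $J'$, the preceding inequalities give
$$\mathcal N\le C\sigma\Theta,\qquad u/\Theta\ge\sigma-C\sigma\gamma(t-t_0).$$
At $t=t_0+c'/\gamma$, with $c'$ small, we have $u\ge\sigma\Theta/2$. Since $u$ is bounded,
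$$\sigma\le C\exp(-c\sqrt\varepsilon/\gamma).$$

**Step 4: volume.** In the chart, the bounded set $\Phi^{t_0}(\mathcal B)$ therefore meets every line in one fixed direction in a set of diameter at most $C\exp(-c\sqrt\varepsilon/\gamma)$. By Fubini's theorem its volume has the same bound.

By Lemma 1 and accuracy, the Jacobian of $\Phi$ on $\mathcal K_{M'}$ is at least $e^{-2D\gamma}$. As $\Phi$ is injective,
$$\operatorname{vol}\mathcal B\le C\exp\big(2D\gamma T-c\sqrt\varepsilon/\gamma\big).$$
Let $\mathcal Z$ be the union of the at most $\varepsilon^{-C}$ sets $\mathcal B$. By (4), $\operatorname{vol}\mathcal Z\le\exp(-\varepsilon^{-5\beta})$. This proves Proposition 3.

Finally, (5) and (7) give
$$\|\operatorname{grad}f\|\le C(\gamma v+\varepsilon^8)\le\varepsilon\qquad\text{on }J.\tag{15}$$
Together with Proposition 3, this proves Theorem 1. ∎

## E Proof of Theorem 2

Take $\varepsilon=\mu$. Let $t_1$ be the time given by Proposition 3, and $(X_1,Q_1)$ the state at that time.

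**Step 1: the orbit has nearly stopped.** Suppose $v\ge\mu^6$. By (5) and (7), $|\dot x|\asymp v$ and $\nabla f=-\gamma G\dot x+o(\gamma v)$ on $J$. Hence $\frac d{dt}f\le-c\gamma v^2$ there.

At least $1/\gamma$ time remains in $J$ after $t_1$, so $\operatorname{dep}(X_1)\ge cv^2$. But $\|\operatorname{grad}f(X_1)\|^2\le C\gamma^2v^2=o(\mu v^2)$, contrary to Definition 1. Therefore $v<\mu^6$, and (7), (15) give
$$\|Q_1\|+\|\operatorname{grad}f(X_1)\|\le C\mu^6.$$

**Step 2: the local landscape.** On a ball $B_1$ of radius $c\mu$ around $X_1$, we have $\operatorname{Hess}f\succeq-\mu/4$. Let $B$ be the concentric open ball of radius $\mu^3$. On $B$, $\|\operatorname{grad}f\|\le C\mu^3$.

For $X\in B$, let $f_\infty(X)$ be the limit of $f$ along the gradient flow from $X$. While this flow is in $B_1$, Definition 1 gives $\|\operatorname{grad}f\|^2\ge2\mu(f-f_\infty)$. Differentiating $\sqrt{f-f_\infty}$ bounds its length by
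$$\sqrt{2(f(X)-f_\infty(X))/\mu}\le\|\operatorname{grad}f(X)\|/\mu\le C\mu^2.$$
So the flow stays in $B_1$ and converges to a critical point $X^\sharp$. Moreover $f-f_\infty\le Ce^{-2\mu t}$ along it, uniformly in $X$.

Thus $f_\infty$ is continuous on $B$. Its values are critical values, so Sard's theorem makes it constant. Put $p=f-f_\infty\ge0$ on $B$. Write $X^\sharp=\exp_X\xi$, where $\|\xi\|^2\le2p/\mu$ and $\|\xi\|\le C\mu^2$.

Define $H=\operatorname{Hess}f+\mu/2\succeq\mu/4$ and $W=H^{-1}\operatorname{grad}f$. The operator $H^{-1}\operatorname{Hess}f$ has norm at most $3$, and $\operatorname{grad}f=-\operatorname{Hess}f\,\xi+O(\|\xi\|^2)$. Hence
$$\|\nabla W\|\le3+C\mu^{-2}\|\operatorname{grad}f\|\le C,\qquad\|W\|\le C\sqrt{p/\mu}.$$
Taylor expansion from $X$ to $X^\sharp$ gives
$$p\le-df(\xi)-\tfrac12g(H\xi,\xi)+\tfrac\mu4\|\xi\|^2+C\|\xi\|^3\le\tfrac12df(W)+\tfrac34p.$$
Therefore $df(W)\ge p/2$.

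**Step 3: a Lyapunov function.** For a small constant $c_0>0$, let
$$\mathcal L=p+\tfrac12\|Q\|^2+c_0\gamma g(W,Q).$$
Since $\gamma=o(\sqrt\mu)$, we have $\mathcal L\asymp p+\|Q\|^2$. Along (2), the covariant derivative of $Q$ is $-\gamma Q-\operatorname{grad}f+O(\|Q\|^2)$. So, while $X\in B$,
$$\dot{\mathcal L}\le-\gamma\|Q\|^2+c_0\gamma\big(C\|Q\|^2+\gamma\|W\|\|Q\|-p/2\big)\le-c\gamma\mathcal L.$$

The maps $\Phi$ and $\Psi$ agree at $(X^\sharp,0)$. Their values at $(X,Q)$ thus differ by at most $C\mu^k\sqrt{\mathcal L/\mu}$. Between these values $|d\mathcal L|\le C\sqrt{\mathcal L/\mu}$. So replacing $\Psi$ by $\Phi$ changes $\mathcal L$ by at most $C\mu^{k-1}\mathcal L$. Each step of $\Phi$ therefore multiplies $\mathcal L$ by at most $1-c\gamma$ and moves $X$ by at most $C\sqrt{\mathcal L}$.

At $t_1$ we have $\mathcal L\le C\mu^{11}$. The total later displacement is at most $C\mu^{11/2}/\gamma=o(\mu^3)$, so by induction the orbit never leaves $B$. It converges to a point $X_*\in B$ with $p(X_*)=0$, which is a local minimizer. Summing the displacements gives
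$$|X(t)-X_*|+|Q(t)|\le e^{-c\gamma(t-t_1)}\qquad\text{for integers }t\ge t_1.$$
Since $t_1\le\mu^{-1/2-\delta}$ and $c\gamma\ge\mu^{1/2+\delta}$, the stated bound follows for $t\ge t_1$. Before $t_1$ it follows from boundedness. For the ODE, Lipschitz continuity of the flow extends it to noninteger times. ∎

## F Remaining Proofs

**Proof of Lemma 1.** We have $\|Q\|^2=(1-a)|Y|^2+|V|^2$. Differentiate using (3). The terms $VY$ and $XV^\top V$ are orthogonal to $V$, because $Y$ is skew and $X^\top V=0$. This gives the energy identity.

The system $\dot X=Q$, $\dot Q=-XQ^\top Q$ is the geodesic flow of the Euclidean metric on $\mathsf{St}$, so it preserves $\operatorname{vol}$. The remaining terms of (2) are $-\gamma Q+\kappa VY-\operatorname{grad}f$. They act within tangent spaces and have divergence $-D\gamma+\kappa(n-m)\operatorname{Tr}Y=-D\gamma$. ∎

**Proof of Proposition 1.** Fix a smooth Morse function $f_0$. Choose $\mu_0>0$ so that $f_0$ is $\mu_0$-strict-saddle and $\|\operatorname{grad}f_0\|>\mu_0$ on some ball. Then $f=\varepsilon f_0/\mu_0$ is $\varepsilon$-strict-saddle, has gradient larger than $\varepsilon$ on that ball, and belongs to $\mathcal F_k(M)$ for small $\varepsilon$.

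Start in the concentric ball of one third the radius, with $|Q|\le\sqrt\varepsilon$. For any nonnegative friction, the energy inequality keeps $|Q|\le C\sqrt\varepsilon$. The orbit thus stays in the ball of two thirds the radius for time $c\varepsilon^{-1/2}$. During this time its gradient exceeds $\varepsilon$, and it keeps a fixed distance from all critical points. These initial conditions have volume $c\varepsilon^{D/2}$, which exceeds that of the exceptional set. ∎

**Proof of Theorem 3.** Direct differentiation shows that $\phi^1,\phi^2,\phi^3$ are flows of vector fields whose sum is (3). Substitution shows that each preserves $X^\top X=I$, $Y^\top=-Y$ and $X^\top V=0$ for all real $h$. Each is therefore a diffeomorphism of $T\mathsf{St}$, and each fixes every equilibrium.

The method $\Phi^1_h$ is symmetric of order two. Yoshida's composition turns a symmetric method of order $2l$ into a symmetric method of order $2l+2$. So $\Phi^l_h$ has order $2l$.

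The Taylor remainder in $h$ may be differentiated in the initial state. The local error is therefore $O(h^{2l+1})$ in $C^1$ on bounded sets, uniformly for $\gamma\le1$. Gronwall's inequality gives
$$\|(\Phi^l_h)^{1/h}-\Psi\|_{C^1(\mathcal K_{M'})}\le C_l\,h^{2l}\le\varepsilon^k.$$
Thus $(\Phi^l_h)^{1/h}$ is accurate, and Apdx. C–E apply to it. One unit of time uses $3^{l-1}\lceil\varepsilon^{-\delta}\rceil$ gradient evaluations, which gives the stated costs. ∎
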